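# A Short Proof of Consistency for the Min-Rule and Its Byzantine-Resilient Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that try to identify an unknown state from private signals and from the beliefs of their neighbors. Mitra, Richards and Sundaram showed that a rule based on taking minima of beliefs achieves this almost surely, and that a filtered form of the rule tolerates Byzantine agents. We prove both theorems, under their original hypotheses, by one short and self-contained argument. The normalizing constant of the rule is bounded away from zero from the first time-step onward. It follows that an agent rejects a false hypothesis whenever enough of its regular neighbors do. The graph condition then says directly that no regular agent can fail to reject it. The proof needs no transient period, no decomposition of the graph into layers, and no law of large numbers.

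## 1. Introduction

In distributed hypothesis testing, each agent sees signals that may exclude some candidate states, and must communicate to exclude the others. Most learning rules for this task average the beliefs of neighbors, either linearly [1] or log-linearly [2, 3]. A broad class of smooth aggregation rules on strongly connected graphs is treated in [4], and averaging in the presence of Byzantine agents is studied in [5].

Mitra, Richards and Sundaram [6] replaced the average by a minimum, which lies outside these classes. They proved consistency both without adversaries and, after adding a filter, with them. Later work supplied learning rates [7], reduced the communication [8], and allowed time-varying graphs [7, 9]. The analyses known to us share one plan: they wait for a transient period to end, and then follow bounds on the false beliefs outward from the informed agents. In [6], this is done by induction over layers of the graph, with a separate tolerance and starting time for each layer.

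The contribution of this paper is a simpler proof of the two theorems of [6]. We work with the property that a belief *tends to zero*. This property survives a one-step delay and multiplication by a constant, and these are the only losses incurred along an edge. Thus nothing has to be tracked through the network, and it suffices to apply the graph condition once, to the set of agents that lack the property.

Several ingredients are borrowed. The idea of controlling the normalization through the belief on the true state is from [6]. Applying a robustness condition to the set of agents that fail is how Zhang and Sundaram analyze resilient broadcast [10, Theorem 4]; see also [11]. A filter that removes only low beliefs appears in [9]. The square-root computation in Lemma 1 is classical, and is familiar from Kakutani's work [12]. No result from these papers is assumed in our proofs.

## 2. Model and Problem Formulation

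We use the setting of [6].

**Network Model:** The agents form a fixed, finite, directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent $i$ receives messages from its neighbors $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$.

**Observation Model:** A finite set $\Theta$ of hypotheses contains the true state $\theta^\star$. Agent $i$ knows a strictly positive distribution $l_i(\cdot|\theta)$ on a finite signal space for each $\theta\in\Theta$. Its signals $s_{i,1},s_{i,2},\dots$ are i.i.d. with law $l_i(\cdot|\theta^\star)$. Signals of different agents need not be independent.

**Adversary Model:** The agents are divided into a regular set $\mathcal R$ and an adversarial set $\mathcal A$. An adversary may send arbitrary real values, different ones to different agents, chosen with full knowledge of the system. The set $\mathcal A$ is *$f$-local*, meaning that $|\mathcal N_i\cap\mathcal A|\le f$ for each $i\in\mathcal R$. Regular agents know the integer $f\ge0$, but not $\mathcal A$.

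**Definition 1 (Source agents).** For distinct $\theta,\theta'\in\Theta$, the source set is
$$\mathcal S(\theta,\theta')=\{i\in\mathcal V:\ l_i(\cdot|\theta)\ne l_i(\cdot|\theta')\}.$$
Equivalently, these are the agents for which the KL-divergence $D(l_i(\cdot|\theta)\|l_i(\cdot|\theta'))$ is positive.

**Definition 2 (Strong robustness).** The graph $\mathcal G$ is *strongly $r$-robust with respect to* $\mathcal S\subseteq\mathcal V$ if every non-empty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains an agent with at least $r$ neighbors outside $\mathcal C$.

## 3. The Learning Rules

### 3.1 The Min-Rule

Each regular agent $i$ holds two probability vectors on $\Theta$, starting from given priors: a local belief $\pi_{i,t}$, which it keeps private, and an actual belief $\mu_{i,t}$, which it transmits. With $\propto$ denoting equality up to normalization over $\theta$, the updates are
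$$\pi_{i,t+1}(\theta)\propto l_i(s_{i,t+1}|\theta)\,\pi_{i,t}(\theta),\tag{1}$$
$$\mu_{i,t+1}(\theta)\propto\min\big(\{\pi_{i,t+1}(\theta)\}\cup\{\mu_{j,t}(\theta):j\in\mathcal N_i\}\big).\tag{2}$$

### 3.2 The Byzantine-Resilient Rule

The Local-Filtering based Resilient Hypothesis Elimination (LFRHE) algorithm of [6] keeps (1) and modifies (2). An agent with at least $2f+1$ neighbors discards, for each $\theta$, the $f$ largest and the $f$ smallest values received, and applies (2) to the rest. Any other agent sets $\mu_{i,t+1}=\pi_{i,t+1}$.

Only the smallest surviving value matters. Accordingly, if $|\mathcal N_i|\ge 2f+1$, let $q_{i,t}(\theta)$ be the $(f+1)$-th smallest value on $\theta$ that agent $i$ receives at time $t$, counted with multiplicity. Otherwise, let $q_{i,t}(\theta)=1$. In both cases the algorithm reads
$$\mu_{i,t+1}(\theta)=\frac{\min\{\pi_{i,t+1}(\theta),\,q_{i,t}(\theta)\}}{Z_{i,t}},\tag{3}$$
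where $Z_{i,t}$ is the sum of the numerators over $\theta\in\Theta$.

## 4. Main Results

The following are Theorems 1 and 2 of [6]. We discuss them in Section 5 and prove them in Section 6.

**Theorem 1.** *Let all agents be regular, and assume:*

1. *For all distinct $\theta,\theta'\in\Theta$, the set $\mathcal S(\theta,\theta')$ is non-empty.*
2. *For all distinct $\theta,\theta'\in\Theta$, each agent outside $\mathcal S(\theta,\theta')$ is the endpoint of a directed path starting in $\mathcal S(\theta,\theta')$.*
3. *All entries of $\pi_{i,0}$ and $\mu_{i,0}$ are positive, for each $i\in\mathcal V$.*

*Then, under (1) and (2), $\mu_{i,t}(\theta^\star)\to1$ almost surely for each $i\in\mathcal V$.*

**Theorem 2.** *Assume:*

1. *For all distinct $\theta,\theta'\in\Theta$, the graph $\mathcal G$ is strongly $(2f+1)$-robust with respect to $\mathcal S(\theta,\theta')$.*
2. *All entries of $\pi_{i,0}$ and $\mu_{i,0}$ are positive, for each $i\in\mathcal R$.*

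*Then, under the LFRHE algorithm, and for any behavior of any $f$-local adversarial set, $\mu_{i,t}(\theta^\star)\to1$ almost surely for each $i\in\mathcal R$.*

## 5. Discussion

**(The True State):** The proof in [6] bounds the limit of $\pi_{i,t}(\theta^\star)$ from below, waits until all local beliefs nearly meet that bound, and argues separately that no actual belief on $\theta^\star$ has vanished in the meantime. We use the infimum over all times instead of the limit. The lower bound on the actual beliefs then holds from $t=0$, and the transient analysis disappears.

**(The Filter):** In [6], the filter is analyzed through a three-way partition of each neighborhood and a convex hull property, with agents of small degree treated separately. Given (3), two observations suffice. One of the $f+1$ smallest values comes from a regular agent, and the $(f+1)$-th smallest value is at most the maximum of any $f+1$ values.

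**(The False Hypotheses):** The layers, the decreasing powers of $\epsilon$, the associated waiting times and the induction over the graph in [6] are all replaced by Step 2 in Section 6.2. That step uses Definition 2 exactly as stated.

**(Convergence Rate):** An exponential rate was conjectured in [6], and exponential convergence was subsequently established in [7]. Although our argument is qualitative, it also yields the conjectured rate; see Remark 1.

## 6. Proofs of the Main Results

Probability enters the proofs of the theorems only through the following fact about a single Bayesian agent.

**Lemma 1.** *Let $i\in\mathcal R$ have $\pi_{i,0}(\theta^\star)>0$. Then, almost surely:*

*(a) $\pi_{i,t}(\theta)\to0$ for each $\theta\neq\theta^\star$ such that $i\in\mathcal S(\theta^\star,\theta)$;*

*(b) $\inf_{t\ge0}\pi_{i,t}(\theta^\star)>0$.*

*Proof.* By (1),
$$r_t(\theta):=\frac{\pi_{i,t}(\theta)}{\pi_{i,t}(\theta^\star)}=r_0(\theta)\prod_{k=1}^t\frac{l_i(s_{i,k}|\theta)}{l_i(s_{i,k}|\theta^\star)}.$$
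If $l_i(\cdot|\theta)=l_i(\cdot|\theta^\star)$, this sequence is constant. Otherwise, the AM–GM inequality gives
$$\beta:=\sum_w\sqrt{l_i(w|\theta)\,l_i(w|\theta^\star)}<1,$$
and independence over time gives $\mathbb E\sqrt{r_t(\theta)}=\sqrt{r_0(\theta)}\,\beta^t$. Hence $\sum_t\sqrt{r_t(\theta)}$ has finite mean, so $r_t(\theta)\to0$ almost surely. Since $\pi_{i,t}(\theta)\le r_t(\theta)$, this proves (a).

In both cases $r_t(\theta)$ is almost surely bounded in $t$. Therefore so is $\sum_\theta r_t(\theta)=1/\pi_{i,t}(\theta^\star)$, which proves (b). ∎

### 6.1 Proof of Theorem 1

We check that Theorem 1 is the case $f=0$ of Theorem 2, which is proved independently below. For $f=0$, rule (3) is rule (2), including when $\mathcal N_i$ is empty. Given a non-empty $\mathcal C\subseteq\mathcal V\setminus\mathcal S(\theta,\theta')$, take a path from $\mathcal S(\theta,\theta')$ to $\mathcal C$. Its first vertex in $\mathcal C$ has a neighbor outside $\mathcal C$. Thus $\mathcal G$ is strongly $1$-robust with respect to every source set. ∎

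### 6.2 Proof of Theorem 2

Fix a signal sequence on which the conclusions of Lemma 1 hold for all regular agents; almost every sequence qualifies. Fix also arbitrary adversarial messages. By Lemma 1(b) and the positivity of the priors, there is an $\eta>0$ such that
$$\mu_{i,0}(\theta^\star)\ge\eta\quad\text{and}\quad\pi_{i,t}(\theta^\star)\ge\eta\qquad\text{for all }i\in\mathcal R,\ t\ge0.$$

**Step 1:** *Normalization costs at most a factor $1/\eta$.* Suppose that every regular agent's actual belief at time $t$ is a probability vector with mass at least $\eta$ on $\theta^\star$, as is true for $t=0$. Let $i\in\mathcal R$. Among any $f+1$ neighbors of $i$, at least one is regular, so
$$q_{i,t}(\theta)\ge\min_{j\in\mathcal R}\mu_{j,t}(\theta)\qquad\text{for all }\theta\in\Theta.$$
This also holds when $q_{i,t}(\theta)=1$ by convention. The numerators in (3) are therefore non-negative, and the one for $\theta^\star$ is at least $\eta$. Consequently,
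$$\eta\le Z_{i,t}\le\sum_\theta\pi_{i,t+1}(\theta)=1.$$
So $\mu_{i,t+1}$ is again a probability vector with mass at least $\eta$ on $\theta^\star$. By induction, $Z_{i,t}\ge\eta$ at all times, and (3) gives
$$\mu_{i,t+1}(\theta)\le\eta^{-1}\min\{\pi_{i,t+1}(\theta),\,q_{i,t}(\theta)\}\qquad\text{for all }i\in\mathcal R,\ \theta\in\Theta,\ t\ge0.\tag{4}$$

**Step 2:** *No regular agent fails to reject a false hypothesis.* Fix $\theta\ne\theta^\star$, and let
$$\mathcal C=\{i\in\mathcal R:\ \mu_{i,t}(\theta)\not\to0\}.$$
By (4) and Lemma 1(a), $\mathcal C$ is disjoint from $\mathcal S(\theta^\star,\theta)$. If $\mathcal C$ were non-empty, strong robustness would give an agent $i\in\mathcal C$ with at least $2f+1$ neighbors outside $\mathcal C$. At most $f$ of them are adversarial, so $i$ has a set $\mathcal J$ of $f+1$ neighbors in $\mathcal R\setminus\mathcal C$. Then (4) yields
$$\mu_{i,t+1}(\theta)\le\eta^{-1}q_{i,t}(\theta)\le\eta^{-1}\max_{j\in\mathcal J}\mu_{j,t}(\theta)\longrightarrow0,$$
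contradicting $i\in\mathcal C$.

Hence $\mathcal C$ is empty for every $\theta\ne\theta^\star$. Since $\Theta$ is finite, $\mu_{i,t}(\theta^\star)\to1$ for each $i\in\mathcal R$. ∎

**Remark 1 (The rate).** Fix $\theta\ne\theta^\star$, and let
$$K=\min_{v\in\mathcal S(\theta^\star,\theta)\cap\mathcal R}D\big(l_v(\cdot|\theta^\star)\,\|\,l_v(\cdot|\theta)\big).$$
The index set is non-empty when $\mathcal R$ is, since otherwise Definition 2 with $\mathcal C=\mathcal R$ would contradict $f$-locality. Apply the strong law of large numbers to $\log r_t(\theta)$. It shows that, almost surely, $\pi_{v,t}(\theta)=o(e^{-\kappa t})$ for every regular source agent $v$ and every $\kappa<K$.

The property of being $o(e^{-\kappa t})$ is preserved by a one-step delay, a constant factor and a finite maximum. Step 2 therefore applies unchanged with this property in place of convergence to zero. Letting $\kappa\uparrow K$ gives the bound conjectured in [6]:
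$$\liminf_{t\to\infty}\,-\frac1t\log\mu_{i,t}(\theta)\ge K\qquad\text{almost surely, for each }i\in\mathcal R.$$

## 7. Conclusion

The consistency of the min-rule, with or without Byzantine agents, follows from inequality (4) and one application of strong robustness to the set of agents that fail to reject a given hypothesis. This proves both theorems of [6] under their original assumptions, and the same argument recovers the known exponential rate.
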